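\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\In}{\operatorname{In}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Complexity of min-equilibrium for max-plus payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Radul proved by a fixed point argument that a Nash equilibrium exists when mixed strategies are possibility capacities, combined by the minimum-based tensor product, and every player minimizes a max-plus integral. We determine how hard it is to find such an equilibrium in a finite game given by its payoff tables, with capacities recorded by the logarithms of their densities. For two players we give a strongly polynomial algorithm. It also yields a proof of the two-player existence theorem on compacta which uses no fixed point theorem. For every fixed number of players greater than two the problem is PPAD-complete, even for polynomially bounded integer payoffs.
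\end{abstract}

\maketitle

\section{Introduction}

The existence of Nash equilibria is usually derived from a fixed point theorem. Complexity theory gives a way to ask whether such a theorem is really needed. The class PPAD of Papadimitriou \cite{Pap} captures the computational content of Brouwer's theorem, and finding a classical mixed equilibrium is complete for this class. This was shown by Daskalakis, Goldberg and Papadimitriou \cite{DGP} for approximate equilibria with three or more players, and by Chen, Deng and Teng \cite{CDT} already for two players.

Fixed point methods are also used in non-additive game theory. Briec and Horvath \cite{BH} obtained equilibria for idempotent convexity, and Kozhan and Zarichnyi \cite{KZ} took capacities as mixed strategies. If the players use possibility capacities and maximize a monotone integral, the profile of greatest capacities is always an equilibrium. For this reason Radul \cite{R6} turned to players who minimize. In \cite{R} he proved that such a min-equilibrium exists when the expected payoff is the max-plus integral. The proof rests on a Kakutani-type theorem for abstract convexities and gives no method for finding the equilibrium.

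Two neighbouring notions are known to be tractable. Ben Amor, Fargier and Sabbadin \cite{BFS} compute possibilistic mixed equilibria of ordinal games in polynomial time. Allamigeon, Gaubert and Meunier \cite{AGM} do the same for the tropical analogue of the complementarity problem of a bimatrix game. Both results concern maximizing players. The max-plus integral does not commute with a change of sign, so they do not apply to min-equilibria, whose complexity seems not to have been studied.

We ask whether Radul's theorem has the computational strength of the fixed point theorem behind it. The answer changes between two and three players. In a finite two-player game a min-equilibrium can be found in strongly polynomial time (Theorem~\ref{two}), in contrast with the classical case. For any fixed number $n\ge3$ of players the problem is PPAD-complete (Theorem~\ref{three}). As in \cite{R}, the tensor product is the one based on the minimum. The two-player result carries over to the tensor product generated by any continuous t-norm.

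The hardness proof starts from the planar discrete fixed point problem of Chen and Deng \cite{CD}. Its first step uses known ideas: the three-valued circuits of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}, the evaluation of several copies of a point \cite{DGP,DFHM}, and the extraction of a Gray code from one undetermined value, which appears in the work of Hansen, Li and Nie \cite{HLN}. The new step is the passage from circuits to games. Its main difficulty is that a minimizing player loses nothing by declaring all pure strategies impossible except one best response, whereas a circuit needs many strategies to remain possible at once.

Section 2 fixes the notation and expresses min-equilibrium by inequalities. The algorithm for two players occupies Section 3. Section 4 prepares the circuits, Section 5 simulates them by games of three players, and Section 6 sums up.

\section{Possibility capacities and min-equilibrium: preliminaries}

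We use the terminology of \cite{R}. For a compactum $X$, let $\Delta X$ be the compact space of possibility capacities on $X$. An element $\nu\in\Delta X$ is determined by its density, an upper semicontinuous function $[\nu]:X\to[0,1]$ with maximum $1$, through the formula $\nu(F)=\max_{x\in F}[\nu](x)$. The Dirac capacity $\delta_x$ has as its density the characteristic function of $\{x\}$. With the convention $\ln0=-\infty$, the max-plus integral of a continuous function $\varphi$ is
$$
\int_X^{\vee+}\varphi\,d\nu=\max_{t\in\R}\bigl(\ln\nu(\{\varphi\ge t\})+t\bigr)=\max_{x\in X}\bigl(\varphi(x)+\ln[\nu](x)\bigr).
$$
The tensor product $\nu_1\otimes\dots\otimes\nu_n$ of possibility capacities has the density $\min_j[\nu_j](x_j)$.

Consider a continuous game $u:\prod_{j=1}^nX_j\to\R^n$, where $n\ge2$. For $\nu_j\in\Delta X_j$ put $p_j=\ln[\nu_j]$, so that $p_j:X_j\to[-\infty,0]$ and $\max p_j=0$. The expected payoff of player $i$ is
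$$
r_i(\nu_1,\dots,\nu_n)=\int^{\vee+}u_i\,d(\nu_1\otimes\dots\otimes\nu_n)=\max_x\bigl(u_i(x)+\min_jp_j(x_j)\bigr).
$$

\begin{df}\cite{R}
A profile $(\nu_1,\dots,\nu_n)$ is a {\it min-equilibrium} if no player $i$ can decrease $r_i$ by replacing $\nu_i$ with another element of $\Delta X_i$.
\end{df}

By \cite[Theorem 3]{R} a min-equilibrium always exists. We identify a profile with $p=(p_1,\dots,p_n)$ and call $x_i\in X_i$ a {\it top strategy} if $p_i(x_i)=0$. The payoff of player $i$ after a deviation to $\delta_{x_i}$ is
$$
P_i(x_i)=\max_{x_{-i}}\bigl(u_i(x_i,x_{-i})+\min_{j\ne i}p_j(x_j)\bigr).
$$

\begin{lemma}\label{crit}
A profile is a min-equilibrium if and only if $r_i\le P_i(x_i)$ for all $i$ and all $x_i\in X_i$. In this case $P_i(x_i)=r_i$ for every top strategy $x_i$.
\end{lemma}

\begin{proof}
The function $r_i$ is monotone in $\nu_i$, and every possibility capacity dominates the Dirac capacity of each of its top strategies. Hence it suffices to test Dirac deviations. For the same reason $P_i(x_i)\le r_i$ if $x_i$ is a top strategy.
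\end{proof}

\begin{ex}
Let the first player choose a row and the second a column in
$$
u_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad u_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
No pair of Dirac capacities is a min-equilibrium, and neither is the pair of greatest capacities. For $p_1=(0,0)$ and $p_2=(-1,0)$ all the numbers $r_i$ and $P_i(x_i)$ equal $1$, so this profile is a min-equilibrium.
\end{ex}

The computational problem is the following. We are given the full payoff tables of a finite game, with rational entries. We must find a min-equilibrium $p$ with values in $\mathbb Q\cup\{-\infty\}$.

We use a theorem of Etessami and Yannakakis \cite{EY}. If a map of a rational box into itself is given by a circuit with rational constants and gates $+$, $-$, $\max$, $\min$, then it has a rational fixed point, and finding one exactly is in PPAD.

\begin{lemma}\label{member}
The problem of finding a min-equilibrium of a finite game belongs to PPAD.
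\end{lemma}

\begin{proof}
Let $K=1+\max_i(\max u_i-\min u_i)$. The formula for $P_i$ makes sense on the whole box $\prod_i[-K,0]^{X_i}$. On this box put
$$
v_i=\min_{y\in X_i}\bigl(P_i(y)-p_i(y)\bigr),\qquad F_i(p)(y)=\max\{-K,\ p_i(y)-P_i(y)+v_i\}.
$$
We have $\max_yF_i(p)(y)=0$. Thus $F$ maps the box into itself, and it is given by a circuit of polynomial size.

Let $F(p)=p$. Then $\max p_i=0$ and $P_i(y)\ge v_i$ for all $y$, with equality whenever $p_i(y)>-K$. In particular $v_i\ge\min u_i$. The number $u_i(x)+\min_jp_j(x_j)$ is at most $P_i(x_i)=v_i$ if $p_i(x_i)>-K$, and at most $\max u_i-K<v_i$ otherwise. So $r_i\le v_i$, and Lemma~\ref{crit} applies.
\end{proof}

\section{Min-equilibrium for two players}

Let $u:X\times Y\to\R^2$ be a game on disjoint finite sets, and let $Z=X\cup Y$. An {\it arc} is an ordered pair $(a,b)$ with one element in $X$ and the other in $Y$. Given a parameter $d\in\R$, we assign a {\it time} to every arc:
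$$
t(y,x)=d-u_1(x,y),\qquad t(x,y)=-u_2(x,y)\qquad(x\in X,\ y\in Y).
$$

\begin{lemma}\label{tau}
Suppose that a function $\tau:Z\to\R$ has the following properties:
\begin{enumerate}
\item[(a)] $\min\{\tau(a),\tau(b)\}\le t(a,b)$ for every arc $(a,b)$;
\item[(b)] for every $b\in Z$ there is an arc $(a,b)$ with $\tau(a)\ge t(a,b)$;
\item[(c)] $\tau$ has the same maximum $T$ on $X$ and on $Y$.
\end{enumerate}
Then the restrictions of $\tau-T$ to $X$ and $Y$ form a min-equilibrium.
\end{lemma}

\begin{proof}
By (c) these restrictions form a profile. Property (a) gives $r_1\le d-T$ and $r_2\le-T$. Property (b) gives $P_1\ge d-T$ and $P_2\ge-T$. Now use Lemma~\ref{crit}.
\end{proof}

We shall delete strategies in the course of time, and $\tau(a)$ will be the last moment at which $a$ is present. Let $t_1<\dots<t_m$ be the distinct times of arcs. For $S\subset Z$ put
$$
A_k(S)=\{b\in Z\mid\text{there is an arc $(a,b)$ of time $t_k$ with $a\in S$}\}.
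$$
There are two natural deletion rules. Rule $1$ treats $X$ first:
$$
\Phi^1_k(S)=S'\setminus(A_k(S')\cap Y),\qquad\text{where }S'=S\setminus(A_k(S)\cap X).
$$
Rule $2$ treats $Y$ first, and $\Phi^2_k$ is defined symmetrically. For either rule $\rho$ we have
\begin{equation}\label{phi}
S\setminus A_k(S)\subset\Phi^\rho_k(S)\subset S,
\end{equation}
and no arc of time $t_k$ has both ends in $\Phi^\rho_k(S)$. Elements of one side are deleted only while the other side is present. Hence $\Phi_k^\rho(S)$ is nonempty whenever $S$ is.

Call a set {\it $k$-free} if it is nonempty and no arc of time $t_1,\dots,t_k$ has both ends in it. For a $k$-free set $S$, the set $\Phi^\rho_m\circ\dots\circ\Phi^\rho_{k+1}(S)$ is $m$-free, so it lies in exactly one of the sides $X$, $Y$. We denote this side by $\omega^\rho_k(S)$ and call its computation a {\it run}.

\begin{lemma}\label{param}
The set $D=\{u_1(x,y)-u_2(x',y')\mid x,x'\in X,\ y,y'\in Y\}$ contains a parameter $d$ for which $\omega^1_0(Z)\ne\omega^2_0(Z)$.
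\end{lemma}

\begin{proof}
Group the arcs ending in $X$ by the value $\alpha$ of $u_1$, and the arcs ending in $Y$ by the value $\beta$ of $u_2$. A run from $Z$ treats these groups one after another, and its result depends only on their order. Groups of the same kind come in decreasing order of their values. The group $\alpha$ precedes the group $\beta$ exactly when $d\le\alpha-\beta$ under rule $1$, and exactly when $d<\alpha-\beta$ under rule $2$.

Write $D=\{d_1<\dots<d_q\}$. It follows that rule $2$ at $d_s$ and rule $1$ at $d_{s+1}$ give the same result. Rule $1$ at $d_1$ treats all arcs ending in $X$ first, so its result is $Y$. Similarly, rule $2$ at $d_q$ gives $X$. Hence the two rules disagree at some $d_s$.
\end{proof}

\begin{theorem}\label{two}
A min-equilibrium of a two-player game with $M=|X|\cdot|Y|$ pure profiles can be found in strongly polynomial time, with $O(M^2\log M)$ additions, subtractions and comparisons.
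\end{theorem}

\begin{proof}
Fix $d$ as in Lemma~\ref{param}. We construct sets $Z=S_0\supset S_1\supset\dots$, subsets $I_k\subset S_k$ and rules $\rho_k,\sigma_k$ such that $S_k$ and $I_k$ are $k$-free and
\begin{equation}\label{inv}
\omega_k^{\rho_k}(S_k)\ne\omega_k^{\sigma_k}(I_k),\qquad Z\setminus I_k\subset\bigcup_{l=1}^kA_l(S_{l-1}).
\end{equation}
Start with $I_0=Z$, $\rho_0=1$ and $\sigma_0=2$.

Suppose that stage $k$ has been reached. Then $k<m$, because two nested $m$-free sets lie in the same side. Put
$$
R=\Phi^{\rho_k}_{k+1}(S_k),\qquad R'=\Phi^{\sigma_k}_{k+1}(I_k),\qquad I=R\cap R'.
$$
The sets $R$ and $R'$ are $(k+1)$-free subsets of $S_k$, and $\omega^{\rho_k}_{k+1}(R)\ne\omega^{\sigma_k}_{k+1}(R')$. By \eqref{phi} we have $I\supset I_k\setminus A_{k+1}(S_k)$, whence
\begin{equation}\label{cover}
Z\setminus I\subset\bigcup_{l=1}^{k+1}A_l(S_{l-1}).
\end{equation}

If $I\ne\emptyset$, then $I$ is $(k+1)$-free, and we put $(I_{k+1},\sigma_{k+1})=(I,\rho_k)$. One of the pairs $(R,\rho_k)$ and $(R',\sigma_k)$ has a result different from $\omega^{\rho_k}_{k+1}(I)$. Taking this pair as $(S_{k+1},\rho_{k+1})$, we preserve \eqref{inv}.

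Since stage $m$ cannot be reached, we get $I=\emptyset$ at some stage $k<m$. Define $\tau=t_l$ on $S_{l-1}\setminus S_l$ for $1\le l\le k$, and $\tau=t_{k+1}$ on $S_k$. Let us verify the hypotheses of Lemma~\ref{tau}. An arc of time $t_l$ with $l\le k$ has an end outside $S_l$, and $\tau\le t_l$ at this end. For later arcs, (a) follows from $\tau\le t_{k+1}$. Property (b) follows from \eqref{cover}, because $\tau\ge t_l$ on $S_{l-1}$. Finally, the two runs in \eqref{inv} end in different sides, so $S_k$ meets both $X$ and $Y$. This gives (c).

Once the arcs are sorted, a run takes $O(M)$ operations. Sorting $D$ takes $O(M^2\log M)$ operations, and the proof of Lemma~\ref{param} allows us to locate $d$ by bisection with $O(\log M)$ runs. There are at most $m\le2M$ stages, each requiring a bounded number of runs. Every payoff-dependent number that occurs is a signed sum of a bounded number of payoffs, so the algorithm is strongly polynomial.
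\end{proof}

A continuous t-norm $*$ generates a tensor product with the density $[\nu](x)*[\mu](y)$, see \cite{R6}. Let $r_i^*$ denote the max-plus integral of $u_i$ with respect to this product. The next statement contains the two-player case of \cite[Theorem 3]{R}, and its proof needs no fixed point theorem.

\begin{corollary}
Every continuous two-player game on compacta $X$, $Y$ has a profile in $\Delta X\times\Delta Y$ which is a min-equilibrium for $(r_1^*,r_2^*)$ simultaneously for all continuous t-norms $*$. In a finite game the profile found in Theorem~\ref{two} has this property.
\end{corollary}

\begin{proof}
For each pair of nonempty finite subsets of $X$ and $Y$, take the equilibrium of the restricted game given by Theorem~\ref{two} and extend its densities by zero. These profiles form a net directed by inclusion. Let $(\nu,\mu)$ be a cluster point. For fixed $x\in X$, the deviation to $\delta_x$ is eventually unprofitable along the net. Since $r_1$ is continuous \cite[Lemma 5]{R}, we get $r_1(\nu,\mu)\le r_1(\delta_x,\mu)$.

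Every t-norm satisfies $a*b\le\min\{a,b\}$ and $1*b=b$. Given $\nu'\in\Delta X$, choose $x$ with $[\nu'](x)=1$. Then
$$
r_1^*(\nu,\mu)\le r_1(\nu,\mu)\le r_1(\delta_x,\mu)=r_1^*(\delta_x,\mu)\le r_1^*(\nu',\mu).
$$
The second player is treated in the same way. In a finite game these inequalities apply directly to the output of Theorem~\ref{two}.
\end{proof}

\section{Networks with two feedback wires}

The games of the next section simulate the following variant of the circuits of \cite{DFHM}.

\begin{df}
A {\it network} is a list of nodes $a_1,a_2,w_1,\dots,w_L$. The nodes $w_s$ are called {\it gates}. Each gate $w$ has a set $\In(w)$ of earlier nodes, its {\it inputs}, which may be empty. A gate with exactly one input is a {\it negation} of this input. Two gates $o_1,o_2$ are distinguished. A {\it solution} assigns to the nodes values $\val\in\{0,1,\bot\}$ so that:
\begin{enumerate}
\item[(N1)] a gate has value $0$ if one of its inputs has value $1$, and value $1$ if all its inputs have value $0$;
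\item[(N2)] if $w$ and $w'$ are negations of the same node and $w$ precedes $w'$, then $\val(w)=0$ or $\val(w')=1$;
\item[(N3)] if $\val(o_j)\in\{0,1\}$, then $\val(a_j)=\val(o_j)$, for $j=1,2$.
\end{enumerate}
\end{df}

The values $0$ and $1$ are called {\it Boolean}. By (N2), at most one negation of a given node has value $\bot$.

We need the theorem of Chen and Deng, which we state with the colors renamed.

\begin{theorem}\cite{CD}\label{CDth}
The following problem is PPAD-complete. A Boolean circuit computes a coloring $\chi:\{0,\dots,2^k-1\}^2\to\{0,1,2\}$ such that $\chi(x)=1$ if $x_1=0$, $\chi(x)=2$ if $x_2=0<x_1$, and $\chi(x)=0$ at all other boundary points. Find a unit square whose vertices carry all three colors.
\end{theorem}

The next proof adapts the Gray code and copying techniques mentioned in the introduction; compare \cite[Section 6]{HLN}.

\begin{proposition}\label{net}
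Finding a solution of a network is PPAD-hard.
\end{proposition}

\begin{proof}
We build a network from $\chi$ and examine an arbitrary solution. For brevity we identify nodes with their values.

To a node $x$ attach three negations $n_1,n_2,n_3$, in this order. Let $g$ be a negation of $n_2$, and let $x'$ be the gate whose inputs are $n_1$ and a negation of $n_3$. If $x$ is Boolean, then $g=x$ and $x'=0$. If $g=\bot$, then $n_2=\bot$, so (N2) gives $n_1=0$ and $n_3=1$, and therefore $x'=1$.

Apply this construction $k$ times, starting from $x=a_j$ and passing each time from $x$ to $x'$. We obtain a word $g_1\dots g_k$. If $a_j$ is Boolean, the word is $a_j0\dots0$. If $g_s=\bot$ and $s<k$, the rest of the word is $10\dots0$. In particular, at most one letter is $\bot$.

Decode a Boolean word as the integer whose $s$-th binary digit from the left is $g_1+\dots+g_s\pmod2$. Let $B_j$ be the set of integers decoded from the words obtained by replacing $\bot$, if it occurs, with $0$ or $1$. If $g_s=\bot$, the two binary expansions agree before position $s$ and continue with $01\dots1$ and $10\dots0$. Thus $B_j$ consists of one integer or of two consecutive integers. Moreover, $B_j=\{0\}$ if $a_j=0$, and $B_j=\{2^k-1\}$ if $a_j=1$. Put $B=B_1\times B_2$.

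Attach seven negations to each of the $2k$ letters, and negate each of these once more. This gives seven copies of the pair of words. A Boolean letter is reproduced in all copies, and a letter $\bot$ gives $\bot$ in at most one copy. Hence at least five copies are Boolean and encode points of $B$. We call these copies good.

To every copy attach a circuit of NOR gates which decodes the point and computes, for $j=1,2$, the truth value of the statement ``the color is $j$''. By (N1) these values are correct for good copies. Let $o_j$ be the disjunction, over all triples of copies, of the conjunction of the three values for the color $j$. Here a conjunction is a gate applied to negations, and a disjunction is a negation of a gate. By (N1), $o_j=1$ if three good copies have color $j$, and $o_j=0$ if no good copy has color $j$.

We claim that all three colors occur in $B$. If color $1$ is missing, then $o_1=0$ and $B_1=\{0\}$ by (N3). But then all points of $B$ have color $1$. If color $0$ is missing, then three good copies have the same color $j\in\{1,2\}$. Hence $o_j=1$ and $B_j=\{2^k-1\}$, although color $j$ does not occur on this side of the grid. If color $2$ is missing, then $o_2=0$ and $B_2=\{0\}$, so color $0$ is missing too, which has been excluded. Thus $B$ is a square required in Theorem~\ref{CDth}.
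\end{proof}

From now on the three players are numbered $0,1,2$, and their indices are taken modulo $3$. We may assume that every node has an {\it owner} among the players, in such a way that
\begin{itemize}
\item the inputs of a gate owned by $i$ are owned by $i-1$;
\item for $j=1,2$, player $j$ owns $a_j$ and does not own $o_j$;
\item every player owns a gate without inputs.
\end{itemize}
Indeed, assign the owners in the order of the list. The owner of a negation is determined by its input. For any other gate choose the owner freely, and pass each input through a chain of $0$, $2$ or $4$ new negations to correct its owner. Treat $o_1,o_2$ in the same way, and add three gates without inputs. Chains of even length preserve Boolean values, so a solution of the new network restricts to a solution of the old one.

\section{Min-equilibrium for three players}

We first describe a convenient way to define payoffs. For a profile $p$ and a nonempty set $T\subset X_k$, call $z(T)=\max_{x\in T}p_k(x)$ the {\it level} of $T$. Suppose that every strategy $x\in X_i$ is given a number $\beta$ and a finite list of pairs $(c,T)$, where $c\in\R$ and $T$ is a nonempty set of strategies of one of the opponents. When player $i$ plays $x$, let $u_i$ be the greatest among $\beta$ and those $c$ for which the corresponding opponent plays in $T$. Since the remaining opponent has a top strategy, we get
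\begin{equation}\label{form}
P_i(x)=\max\bigl\{\beta,\ c+z(T)\ \text{ for all pairs }(c,T)\bigr\}.
\end{equation}
Thus we can define a game by writing down formulas of the form \eqref{form}.

\begin{lemma}\label{conf}
Consider a profile in such a game and put $v_i=r_i$. Let $S\subset X_i$ be nonempty. If the formula of every strategy in $S$ contains a term $c'+z(T)$ with $c'\ge c$, then
$$
\min\{z(S),z(T)\}\le v_i-c.
$$
\end{lemma}

\begin{proof}
Choose strategies of greatest level in $S$ and in $T$, and a top strategy of the third player. At this pure profile $u_i\ge c$, so $r_i\ge c+\min\{z(S),z(T)\}$.
\end{proof}

Fix a network with owners as above. Put
$$
N=20L+60,\qquad\theta(a_1)=\theta(a_2)=N,\qquad\theta(w_s)=N-20s\ge60.
$$
Let $V_i$ be the set of gates owned by player $i$, arranged in a cycle. For $w',w\in V_i$ let $\gamma(w',w)\in[0,1)$ be the number of forward steps from $w'$ to $w$, divided by $|V_i|$. Put
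$$
\Lambda_0=\{0,\dots,N\}^2,\qquad\Lambda_1=\Lambda_2=\{\ast,0,1,\dots,N\}.
$$

The strategies of player $i$ are the {\it regular} strategies $(w,\lambda)\in V_i\times\Lambda_i$ and the {\it checks} $c_w$ for $w\in V_{i-1}$. We denote the set of checks of player $i$ by $C_i$. Player $2$ has one more strategy $e$.

For $j=1,2$ and $0\le t\le N$ put
$$
U^j_t=\{(w,(t_1,t_2))\in V_0\times\Lambda_0\mid t_j=t\},\qquad W^j_t=V_j\times\{t\}.
$$
The levels of nodes are defined by $z(w)=z(\{w\}\times\Lambda_i)$ for $w\in V_i$, and by $z(a_j)=z(W^j_N)$. We omit the braces for levels of single strategies.

Let $H_0=H_1=4$ and $H_2=13$. For $j=1,2$ and $w\in V_i$ define
\begin{align*}
K_0(t_1,t_2)&=\max\bigl\{0,\ t_1-1+z(W^1_{t_1-1}),\ t_2-1+z(W^2_{t_2-1})\bigr\}-\frac{t_1+t_2}{2N},\\
K_j(t)&=\max\bigl\{3-t/N,\ t+z(U^j_t)\bigr\},\\
K_j(\ast)&=\max\bigl\{0,\ 40+z(o_j)\bigr\},\\
Q_i(w)&=\max\Bigl\{\max_{y\in\In(w)}\bigl(\theta(w)+z(y)\bigr),\ \max_{w'\in V_i}\bigl(H_i+\gamma(w',w)+z(c_{w'})\bigr)\Bigr\}.
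\end{align*}
In $K_0$ the term containing $W^j_{t_j-1}$ is omitted if $t_j=0$. A maximum over the empty set is $-\infty$. The game is given by
\begin{align*}
P_i(w,\lambda)&=\max\{K_i(\lambda),\ Q_i(w)\},\\
P_i(c_w)&=\max\Bigl\{-2,\ 30+z(w),\ \max_{y\in\In(w)}\bigl(\theta(w)+12+z(y)\bigr),\ J_i\Bigr\},\\
P_2(e)&=11,
\end{align*}
where
$$
J_0=6+z(e),\qquad J_1=-2,\qquad J_2=12+z(C_0).
$$
By the conditions on owners, each formula refers only to levels of opponents. So these formulas have the form \eqref{form}.

The parts have the following roles. The first maximum in $Q_i$ lowers the level of a gate which has an input of high level. The check $c_w$ prevents the level of $w$ from being low for any other reason, much as the generalized matching pennies game does in \cite{DGP}. The strategy $e$ excludes equilibria in which all players prefer their checks. The thresholds $\theta$ decrease along the network, so the output signals are weak, and the terms $K_i$ amplify them and return them to $a_1,a_2$.

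Fix any min-equilibrium of this game and put $v_i=r_i$. By Lemma~\ref{crit}, $v_i=\min P_i$, and this minimum is attained at every top strategy. Let $\kappa_i=\min_{\lambda\in\Lambda_i}K_i(\lambda)$. Since $K_0(0,0)=0$ and $K_1(0)=K_2(0)=3$, we have
\begin{equation}\label{kappa}
-1\le\kappa_0\le0,\qquad0\le\kappa_1,\kappa_2\le3.
\end{equation}
Using gates without inputs for players $0$ and $1$, and the strategy $e$ for player $2$, we obtain
\begin{equation}\label{rough}
v_0<5,\qquad v_1<5,\qquad v_2\le11.
\end{equation}

\begin{lemma}\label{cyc}
If player $i$ has a regular top strategy $(w^*,\lambda^*)$, then $v_i=\kappa_i=K_i(\lambda^*)$ and $z(C_{i+1})\le v_i-H_i<0$.
\end{lemma}

\begin{proof}
Let $G=\{w\in V_i\mid z(c_w)>-19\}$. For $w\in G$, Lemma~\ref{conf} with $S=\{c_w\}$ and the bound $v_{i+1}\le11$ give
\begin{equation}\label{loud}
z(w)\le-19,\qquad\theta(w)+z(y)\le-1\quad\text{for all }y\in\In(w).
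\end{equation}
In particular $w^*\notin G$. For $w'\notin G$, the term $H_i+\gamma(w',w)+z(c_{w'})$ of $Q_i(w)$ is less than $-1$.

Suppose that $v_i>\kappa_i$. For every $w\in V_i$ we have $\max\{\kappa_i,Q_i(w)\}\ge v_i$, and therefore $Q_i(w)\ge v_i>-1$. For a gate without inputs this shows that $G\ne\emptyset$. Put
$$
\alpha(w)=\max_{w'\in G}\bigl(H_i+\gamma(w',w)+z(c_{w'})\bigr).
$$
By \eqref{loud}, $\alpha(w)=Q_i(w)\ge v_i$ for all $w\in G$.

Choose $w\in G$ for which $\gamma(w,w^*)$ is least. For every $w'\in G$ we have
$$
\gamma(w',w^*)=\gamma(w',w)+\gamma(w,w^*)>\gamma(w',w).
$$
Hence
$$
v_i=P_i(w^*,\lambda^*)\ge\alpha(w^*)>\alpha(w)\ge v_i,
$$
which is a contradiction.

Thus $v_i\le\kappa_i\le K_i(\lambda^*)\le P_i(w^*,\lambda^*)=v_i$. Finally, $H_i+z(C_{i+1})\le Q_i(w^*)\le v_i$, and $v_i\le3<H_i$.
\end{proof}

\begin{lemma}\label{reg}
All top strategies of all players are regular.
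\end{lemma}

\begin{proof}
Suppose that a check $c\in C_0$ is a top strategy. Then $z(C_0)=0$. Hence $P_2\ge13$ on the regular strategies of player $2$, and $P_2\ge12$ on $C_2$. Since $v_2\le11$, the only top strategy of player $2$ is $e$. But then $v_0=P_0(c)\ge J_0=6$, contrary to \eqref{rough}.

So the top strategies of player $0$ are regular. Lemma~\ref{cyc} gives $v_0\le0$ and $z(C_1)<0$. Therefore the top strategies of player $1$ are regular, and the same lemma gives $z(C_2)<0$.

It remains to exclude that $e$ is a top strategy. In this case $v_2=11$, and Lemma~\ref{conf} with $S=C_0$ and $T=\{e\}$ yields $z(C_0)\le v_0-6\le-6$. For a gate $w\in V_2$ without inputs we get $Q_2(w)<8$. Thus $v_2\le\max\{\kappa_2,Q_2(w)\}<8$, a contradiction.
\end{proof}

Consequently, the conclusions of Lemma~\ref{cyc} hold for all three players. In particular $-1\le v_i\le3$.

\begin{lemma}\label{gate}
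Let $w$ be a gate.
\begin{enumerate}
\item[(a)] If $z(y)>3-\theta(w)$ for some $y\in\In(w)$, then $z(w)\le3-\theta(w)$.
\item[(b)] If $z(y)<-13-\theta(w)$ for all $y\in\In(w)$, then $z(w)\ge-31$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w\in V_i$. Statement (a) follows from Lemma~\ref{conf} with $S=\{w\}\times\Lambda_i$, since $v_i\le3$.

To prove (b), we first show that $J_h<v_h$ for each player $h$. This is clear for $h=1$. Lemma~\ref{cyc} gives $z(C_0)\le v_2-13$, so $J_2\le v_2-1$. The pure profile formed by $e$ and top strategies of players $0$ and $1$ shows that $11+z(e)\le v_2\le3$. Hence $J_0\le-2<v_0$.

Now $P_{i+1}(c_w)\ge v_{i+1}\ge-1$, while the terms $-2$ and $J_{i+1}$ are less than $v_{i+1}$. Under the hypothesis of (b), the terms coming from the inputs are less than $-1$. Therefore $30+z(w)\ge-1$.
\end{proof}

For every node $y$ define
$$
\val(y)=
\begin{cases}
1,&z(y)\ge-31,\\
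0,&z(y)\le3-\theta(y),\\
\bot,&\text{otherwise}.
\end{cases}
$$
The first two cases exclude each other because $\theta(y)\ge60$.

\begin{lemma}\label{sol}
The assignment $\val$ is a solution of the network.
\end{lemma}

\begin{proof}
If a gate $w$ has an input of value $1$, then $\val(w)=0$ by Lemma~\ref{gate}(a). If all its inputs $y$ have value $0$, then $z(y)\le3-\theta(y)\le-17-\theta(w)$, and $\val(w)=1$ by Lemma~\ref{gate}(b). This proves (N1).

Let $w$ and $w'$ be negations of $y$, where $w$ precedes $w'$. If $z(y)>3-\theta(w)$, then $\val(w)=0$. Otherwise $z(y)\le-17-\theta(w')$, and $\val(w')=1$. This proves (N2).

To prove (N3), suppose first that $\val(o_j)=0$. Then $K_j(\ast)=0$, so $v_j=\kappa_j=0$. Take a top strategy $(w,(t_1,t_2))$ of player $0$ and put $t=t_j$. We have $z(U^j_t)=0$, and Lemma~\ref{conf} with $S=W^j_t$ and $T=U^j_t$ gives
$$
z(W^j_t)\le-t.
$$
Assume that $t<N$, and replace $t_j$ with $t+1$ in $K_0(t_1,t_2)$. The new term $t+z(W^j_t)$ is nonpositive, so the maximum does not increase, while the subtracted fraction strictly increases. This contradicts the equality $K_0(t_1,t_2)=\kappa_0$. Hence $t=N$ and $z(a_j)\le-N$, so $\val(a_j)=0$.

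Now suppose that $\val(o_j)=1$. Then $K_j(\ast)\ge9>\kappa_j$. So a top strategy of player $j$ has the form $(w,t)$ with $0\le t\le N$, and $z(W^j_t)=0$. Assume that $t<N$. The formula of each strategy in $U^j_{t+1}$ contains a term $c'+z(W^j_t)$ with $c'\ge t-1$. Since $v_0\le0$, Lemma~\ref{conf} gives
$$
z(U^j_{t+1})\le1-t.
$$
Thus $t+1+z(U^j_{t+1})\le2$, and
$$
K_j(t+1)=3-\frac{t+1}N<3-\frac tN\le K_j(t)=\kappa_j,
$$
which is impossible. Hence $t=N$ and $z(a_j)=0$, so $\val(a_j)=1$.
\end{proof}

\begin{theorem}\label{three}
For every fixed $n\ge3$, finding a min-equilibrium of a finite $n$-player game given by rational payoff tables is PPAD-complete. This remains true for integer payoffs whose absolute values are bounded by a polynomial in the number of strategies.
\end{theorem}

\begin{proof}
Membership in PPAD is Lemma~\ref{member}. The game constructed above has polynomially many strategies, and its payoff tables can be written down in polynomial time. By Lemma~\ref{sol}, each of its min-equilibria yields a solution of the network, again in polynomial time. So hardness for $n=3$ follows from Proposition~\ref{net}. For larger $n$ add players with a single strategy.

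All payoffs are $O(N)$ in absolute value, and they become integers after multiplication by $q=2N|V_0||V_1||V_2|$. By Lemma~\ref{crit}, $p$ is a min-equilibrium of the game $qu$ if and only if $p/q$ is a min-equilibrium of $u$. This gives the last assertion.
\end{proof}

Lemma~\ref{conf} depends on the tensor product being generated by the minimum. Unlike the algorithm of Section 3, the reduction therefore does not transfer directly to other t-norms.

\begin{problem}
For which continuous t-norms is it PPAD-hard to find a min-equilibrium of a three-player game with max-plus payoff and the tensor product generated by that t-norm?
\end{problem}

\section{Conclusion}

We have determined the complexity of min-equilibrium in possibility capacities, with max-plus payoff and the minimum-based tensor product, for finite games with any fixed number of players. For two players an equilibrium is obtained by deleting strategies in a suitable order. This gives a strongly polynomial algorithm and an existence proof on compacta without a fixed point theorem. For three players, every equilibrium of a suitable game reveals a solution of a given discrete Brouwer problem. Hence no polynomial algorithm exists in this case unless all problems in PPAD can be solved in polynomial time. The complexity of three-player games with other tensor products is left open.

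\end{document}
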